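# On the Variable Metric Algorithm and the Conjugate Gradient Polynomial Bound for Non-quadratic Functions

Claude

*Autonomous unpublished manuscript*

On a quadratic function the variable metric algorithm with exact line searches is the conjugate gradient method, so its error is bounded by any polynomial that is small on the eigenvalues of the problem. This paper extends that bound to non-quadratic convex functions. We suppose that, on the initial level set, the second derivative matrix lies between $G/K$ and $G$ for a fixed positive definite matrix $G$, and that the initial matrix satisfies $H_1\preceq G^{-1}$. Then the polynomial bound holds from the first iteration, apart from a factor 3, if each eigenvalue $\lambda$ of $H_1G$, and also $\lambda=1$, is replaced by the interval $[\lambda/\theta,\lambda]$. The number $\theta$ depends only on $K$ and on the line search parameters, and not on the spectrum or on the number of variables. The result applies to the DFP formula with exact line searches, and to the BFGS formula with exact or Wolfe line searches. Explicit bounds are given for clustered, outlying and decaying eigenvalues. For example, if $K$ is fixed and the eigenvalues form two clusters of bounded relative width at $1$ and $1/\kappa$, then $O(\log\kappa\,\log(1/\varepsilon))$ iterations reduce the error by the factor $\varepsilon$, in any dimension.

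## 1. The Algorithm and the Polynomial Bound

The variable metric algorithm of Davidon (1959) and Fletcher & Powell (1963) seeks the position $\xi$ of the least value of a function $F(x)$ of $n$ variables. Powell (1971) proved that it converges when $F$ is smooth and uniformly convex, and that its final rate is superlinear under a Lipschitz condition on the second derivatives. When $n$ is large, however, a calculation may end long before the final rate is seen. For quadratic functions this earlier stage is well understood through the theory of conjugate gradients, which shows that the speed depends on the whole distribution of the eigenvalues. This paper proves a corresponding theory for functions whose curvature varies by a bounded factor.

The algorithm starts from a point $x_1$ and a positive definite matrix $H_1$. We let $g_j$ be the gradient at $x_j$. If $g_j=0$ the calculation stops, and we regard all later points as equal to $x_j$. Otherwise $x_{j+1}=x_j+\delta_j$, where $\delta_j$ is a positive multiple of $-H_jg_j$, and we write $\gamma_j=g_{j+1}-g_j$. The original (DFP) formula for the next matrix is

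$$H_{j+1}=H_j-\frac{H_j\gamma_j\gamma_j^TH_j}{\gamma_j^TH_j\gamma_j}+\frac{\delta_j\delta_j^T}{\delta_j^T\gamma_j},\tag{1}$$

and the BFGS formula, written for $\Gamma_j=H_j^{-1}$, is

$$\Gamma_{j+1}=\Gamma_j-\frac{\Gamma_j\delta_j\delta_j^T\Gamma_j}{\delta_j^T\Gamma_j\delta_j}+\frac{\gamma_j\gamma_j^T}{\delta_j^T\gamma_j}.\tag{2}$$

Dixon (1972) proved that, if every step minimizes $F$ along its search line, then the two formulae give the same points from the same $x_1$ and $H_1$. We therefore use formula (2) throughout. Of the line search we require only that

$$F(x_j)-F(x_{j+1})\ge c\,\frac{(g_j^T\delta_j)^2}{\delta_j^T\gamma_j}\tag{3}$$

for a constant $0<c\le1$. The Wolfe conditions $F(x_j)-F(x_{j+1})\ge c_1|g_j^T\delta_j|$ and $\delta_j^T\gamma_j\ge(1-c_2)|g_j^T\delta_j|$ give $c=c_1(1-c_2)$. Exact line searches are shown to be admissible in Section 2.

If $F$ is quadratic with second derivative matrix $G$, and the line searches are exact, then the algorithm is the conjugate gradient method preconditioned by $H_1$ (Myers, 1968). Hence every polynomial $p$ of degree at most $k$ with $p(0)=1$ gives the bound

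$$F(x_{k+1})-F(\xi)\le\max_{\lambda\in E}p(\lambda)^2\,\{F(x_1)-F(\xi)\},\tag{4}$$

where $E$ is the set of eigenvalues of $H_1G$. This inequality explains why clustered eigenvalues are favourable, and why a few outlying ones do little harm (see Axelsson & Lindskog, 1986). Its proof uses the fact that the error is a polynomial in $H_1G$ applied to $x_1-\xi$, which is false for other functions.

Our conditions are that $F$ is convex with continuous second derivatives, and that there are a positive definite matrix $G$ and a number $K\ge1$ such that

$$K^{-1}G\preceq\nabla^2F(x)\preceq G\quad\text{whenever }F(x)\le F(x_1),\qquad\text{and}\qquad H_1\preceq G^{-1}.\tag{5}$$

The algorithm does not use $G$ or $K$, and the last condition holds if $H_1=I/L$ with $L\ge\|G\|$. The number $K$ measures how far $F$ is from being quadratic, and it can be small when the condition number is enormous. For example, if $F(x)=\phi(Ax)+\frac12\mu\|x\|^2$, where $\mu>0$ and $K^{-1}I\preceq\nabla^2\phi\preceq I$, then we may take $G=A^TA+\mu I$ for every $A$ and $\mu$.

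We let $1\ge\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $H_1G$, we put $\lambda_0=1$, and we define

$$E_\theta=\bigcup_{i=0}^n\,[\lambda_i/\theta,\lambda_i].\tag{6}$$

Our main result, Theorem 2, states that inequality (4) holds under conditions (3) and (5), with $E=E_\theta$ and an extra factor 3, where $\theta$ depends only on $K$ and $c$. It is deduced from Theorem 1, which bounds the number of iterations for any arrangement of clusters and outliers. Theorem 3 removes the dependence on very small eigenvalues.

The global theory of formula (2) descends from the trace and determinant arguments of Powell (1971, 1976) and Byrd & Nocedal (1989). For condition number $\kappa$, Jin, Jiang & Mokhtari (2024a, b) obtain bounds of order $\kappa\log(1/\varepsilon)$ for Wolfe searches and $\kappa^{3/2}\log(1/\varepsilon)$ for exact searches, independently of $n$. Their superlinear estimates, and the local ones of Rodomanov & Nesterov (2021), begin after a number of iterations that in general grows at least in proportion to $n$. Without uniform convexity, Ding, Jin, Yang & Zhou (2026) obtain a bound of order $\varepsilon^{-1}$, and Tyurin, Pham, Khrulkov & Oseledets (2026) report one of order $\varepsilon^{-1/2}$ for linear-predictor objectives under a growth condition. None of these bounds gains from a gap between two large clusters.

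Kelner *et al.* (2021) asked whether the success of conjugate gradients on clustered spectra has a non-quadratic analogue. They designed methods, which are given some information about the spectrum, for sums of functions that act on mutually orthogonal subspaces, and they proved a nearly matching lower bound. For such sums their dependence on the non-quadratic variation is better than ours. Our theorems allow the scales to interact, and they concern the unmodified variable metric algorithm. The replacement of eigenvalues by intervals recalls Greenbaum's (1989) analysis of rounding errors in conjugate gradients, but here the perturbation is not small and the proof is different.

## 2. The Consequences of the Conditions on $F(x)$

Conditions (3) and (5) are assumed from now on. They imply that the initial level set is compact and convex, and that $\xi$ is unique. The algorithm is invariant under linear changes of variables (compare Powell, 1971, Lemma 7), so we suppose that $G=I$. Then $\Gamma_1$ has the eigenvalues $1/\lambda_i\ge1$. Any two points of the level set satisfy

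$$g(x)^T(x-y)\ge F(x)-F(y)+\|x-y\|^2/(2K),\tag{7}$$

$$\|g(x)-g(y)\|^2\le\{g(x)-g(y)\}^T(x-y)\le\|x-y\|^2,\tag{8}$$

where $g$ is the gradient. An exact line search gives $\delta_j^T\gamma_j=-g_j^T\delta_j$ and $F(x_j)-F(x_{j+1})\ge\|\delta_j\|^2/(2K)\ge\delta_j^T\gamma_j/(2K)$. It therefore satisfies condition (3) with $c=1/(2K)$.

The letter $C$ denotes numbers, not less than one and not always the same, that are bounded by an absolute constant times a fixed power of $K/c$. We write $A[v]$ for $v^TAv$, and we define

$$f_j=F(x_j)-F(\xi),\qquad\Delta_j=f_j-f_{j+1},\qquad w_j=\frac1{g_j^TH_jg_j},\qquad z_j=\frac{\gamma_j}{(\delta_j^T\gamma_j)^{1/2}}.\tag{9}$$

Then formula (2) and inequality (8) give

$$\Gamma_{j+1}=\Gamma_j-w_jg_jg_j^T+z_jz_j^T,\qquad\|z_j\|\le1.\tag{10}$$

The matrix $\Gamma_j-w_jg_jg_j^T$ is positive semidefinite, and it annihilates $\delta_j$. A *block* is a non-empty set $J$ of consecutive iteration numbers, and we write $w(J)=\sum_{j\in J}w_j$ and $\Delta(J)=\sum_{j\in J}\Delta_j$.

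The plan is to measure, for each level $b$, how much the calculation reduces the eigenvalues of $\Gamma_1$ that exceed $b$. Lemmas 4 and 5 show that blocks with a large value of $w(J)\Delta(J)$ force such a reduction. Lemma 6 shows that a block with a small value subtracts a matrix that is nearly of rank one. Together these facts relate the reductions at different levels.

LEMMA 1. *For every $j$ and $l$ before termination,*

$$\|\delta_j\|^2\le C\Delta_j,\qquad\prod_{i=1}^lw_i\Delta_i\ge(c/2)^l.\tag{11}$$

*Proof of Lemma 1.* Inequalities (7) and (8) give $-g_j^T\delta_j\ge\|\delta_j\|^2/(2K)$ and $\delta_j^T\gamma_j\le\|\delta_j\|^2$, so the first assertion follows from (3).

The second is the usual determinant argument. Because $\Gamma_j[\delta_j]=w_j(g_j^T\delta_j)^2$, we have

$$\frac{\det\Gamma_{j+1}}{\det\Gamma_j}=\frac{\delta_j^T\gamma_j}{\Gamma_j[\delta_j]}\ge\frac c{w_j\Delta_j}.$$

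Also $\Gamma_{l+1}\preceq\Gamma_1+\sum_{j\le l}z_jz_j^T$. Adding $z_jz_j^T$ to a matrix $A\succeq I$ multiplies its determinant by $1+A^{-1}[z_j]\le2$. Thus $\det\Gamma_{l+1}\le2^l\det\Gamma_1$, which proves the lemma.

For the rest of this section we fix an integer $k\ge1$ with $x_{k+1}\ne\xi$, and a point $\bar x$ with $F(\bar x)<F(x_{k+1})$. Usually $\bar x$ will be $\xi$. We keep the first $k$ iterations, and we append an artificial *closing step*, numbered $k+1$, by setting

$$x_{k+2}=\bar x,\quad\delta_{k+1}=\bar x-x_{k+1},\quad w_{k+1}=0,\quad z_{k+1}=0,\quad\Gamma_{k+2}=\Gamma_{k+1}-\frac{\Gamma_{k+1}\delta_{k+1}\delta_{k+1}^T\Gamma_{k+1}}{\Gamma_{k+1}[\delta_{k+1}]}.\tag{12}$$

The numbers $f_{k+2}$ and $\Delta_{k+1}$ are defined by (9), and we put $t=\log(f_1/\Delta_{k+1})\ge0$. Equation (10) and Lemma 1 are not applied to the closing step, but $0\preceq\Gamma_{j+1}\preceq\Gamma_j+z_jz_j^T$ holds for all $j\le k+1$.

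LEMMA 2. *For every point $y$ and for $1\le j\le k+1$,*

$$\Gamma_{j+1}[x_{j+1}-y]+w_j\{g_j^T(x_j-y)\}^2\le\Gamma_j[x_j-y]+\|x_{j+1}-y\|^2.\tag{13}$$

*Proof of Lemma 2.* The matrix $\Gamma_{j+1}-z_jz_j^T$ annihilates $\delta_j$, so its quadratic form has the same value at $x_{j+1}-y$ as at $x_j-y$. This matrix does not exceed $\Gamma_j-w_jg_jg_j^T$, and $\|z_j\|\le1$. The lemma follows.

When $y$ is an earlier iterate, Lemma 2 shows that $g_j$ is nearly orthogonal to $x_j-y$ in a weighted sense. The usefulness of such orthogonality for non-quadratic functions is known from the work of Nemirovsky & Yudin (1983).

For $b>0$ and a symmetric matrix $A$ with eigenvalues $\mu_i$, we define

$$\Psi_b(A)=\sum_i\log\max(1,\mu_i/b).\tag{14}$$

The summand is a non-decreasing function of $\mu_i$ with Lipschitz constant $1/b$. Adding a matrix $T\succeq0$ increases the ordered eigenvalues by amounts whose sum is $\operatorname{Tr}T$. Therefore

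$$0\le\Psi_b(A+T)-\Psi_b(A)\le\operatorname{Tr}T/b.\tag{15}$$

LEMMA 3. *If $0\preceq A\preceq M$, then $M\preceq4\exp\{\Psi_b(M)-\Psi_b(A)\}\,(A+bI)$.*

*Proof of Lemma 3.* Let $X$ be obtained from $M$ by raising to $b$ all the eigenvalues that are less than $b$. Then $X\succeq M$ and $\log\det(X/b)=\Psi_b(M)$. The matrices $A_1=X^{-1/2}AX^{-1/2}$ and $A_2=bX^{-1}$ lie between $0$ and $I$.

Given $v\ne0$, let $u$ be the unit vector along $X^{1/2}v$. For $i=1,2$ define

$$a_i=(I-A_i)u\big/(1-A_i[u])^{1/2},$$

with $a_i=0$ if the denominator vanishes. The Schwarz inequality gives $a_ia_i^T\preceq I-A_i$, so $\|a_i\|\le1$. Moreover $(a_i^Tu)^2=1-A_i[u]$.

Let $\Pi$ be the orthogonal projection onto the span of $u,a_1,a_2$, and let $Z=I+\Pi-a_1a_1^T-a_2a_2^T$. Since $\Pi\succeq a_ia_i^T$, we have $Z\succeq A_1$ and $Z\succeq A_2$. Thus $X^{1/2}ZX^{1/2}$ is not less than either $A$ or $bI$, and a comparison of eigenvalues gives

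$$\Psi_b(A)\le\log\det(X^{1/2}ZX^{1/2}/b)=\Psi_b(M)+\log\det Z.$$

Now $Z\preceq2I$, and $Z$ is the identity on the orthogonal complement of a space of dimension at most three that contains $u$. Hadamard's inequality therefore gives

$$\det Z\le4Z[u]=4(A_1+A_2)[u]=4\,(A+bI)[v]/X[v].$$

Because $M[v]\le X[v]$, the last two inequalities prove the lemma.

For a given $b$ we write $\Phi_j=\Psi_b(\Gamma_j)-2j/b$. This sequence is decreasing, by (15).

LEMMA 4. *Let $J=\{i,\dots,l\}$ and $J'=\{l+1,\dots,m-1\}$ be adjacent blocks, where $m\le k+2$. Then*

$$w(J)\,\Delta(J')\le320\,Kb\,\exp(\Phi_i-\Phi_m).\tag{16}$$

*Proof of Lemma 4.* Let $\ell=m-i$ and $M=\Gamma_i+\sum_{j=i}^{m-1}z_jz_j^T$, so that $\Gamma_j\preceq M$ for $i\le j\le m$. Let $\Theta=\exp\{\Psi_b(M)-\Psi_b(\Gamma_m)\}\ge1$ and $S=5\Theta(b+\ell)$. From (15) and $b+\ell\le b\exp(\ell/b)$ we obtain

$$S\le5b\exp(\Phi_i-\Phi_m).\tag{17}$$

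Fix $r\in J$, and let $d$ be the diameter of the set $\{x_r,\dots,x_m\}$. Let $r\le q\le m$ and $v=x_r-x_q$. Summing (13) over $r\le j<q$ with $y=x_r$ gives $\Gamma_q[v]\le(q-r)d^2$. Hence $\Gamma_m[v]\le\Gamma_q[v]+(m-q)\|v\|^2\le\ell d^2$, and Lemma 3 gives

$$\Gamma_r[v]\le M[v]\le4\Theta(b+\ell)d^2.$$

We now sum (13) over $r\le j<m$ with $y=x_q$, and find that

$$\sum_{j=r}^{m-1}w_j\{g_j^T(x_j-x_q)\}^2\le\Gamma_r[v]+\ell d^2\le Sd^2.\tag{18}$$

Write $\varphi_j=f_j-f_m$. We claim that

$$\sum_{j=r}^{m-1}w_j\varphi_j^2\le32KS\varphi_r.\tag{19}$$

If $d^2\le16K\varphi_r$, this follows from (7) and (18) with $q=m$. Otherwise we use the two values of $q$ that define the diameter. Each $x_j$ is at distance at least $d/2$ from one of these two points, and for that point (7) gives

$$g_j^T(x_j-x_q)\ge d^2/(8K)-\varphi_r\ge d^2/(16K).$$

Adding the two instances of (18), we obtain $\sum_{j=r}^{m-1}w_j\le512K^2S/d^2\le32KS/\varphi_r$. Since $\varphi_j\le\varphi_r$, inequality (19) holds in this case too.

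Finally let $u_r=1/\varphi_r$ for $r\in J$, and $u_{i-1}=0$. These numbers increase, so (19) implies

$$w(J)=\sum_{r=i}^l(u_r^2-u_{r-1}^2)\sum_{j=r}^lw_j\varphi_j^2\le32KS\sum_{r=i}^l\frac{u_r^2-u_{r-1}^2}{u_r}\le64KS\,u_l.$$

Because $\Delta(J')\le\varphi_l=1/u_l$, the lemma follows from (17).

The quantity that we follow from one level to another is

$$Q(b)=\Psi_b(\Gamma_1)-\Psi_b(\Gamma_{k+2})+2(k+1)/b+t+1.\tag{20}$$

It equals $\Phi_1-\Phi_{k+2}+t+1$, so it is at least one.

LEMMA 5. *Let $J_1,\dots,J_N$ be successive blocks that partition an initial segment of $\{1,\dots,k\}$. If*

$$\prod_{\nu=1}^Nw(J_\nu)\Delta(J_\nu)\ge(1000Kb)^N,\tag{21}$$

*then $N+1\le2Q(b)$. Moreover, for all $b\ge1$,*

$$k+1\le C\sqrt b\;Q(b).\tag{22}$$

*Proof of Lemma 5.* The case $N=0$ is trivial. Otherwise let $J_{N+1}$ consist of the remaining iterations and the closing step, so that $\Delta(J_{N+1})/\Delta(J_1)\ge e^{-t}$. We apply Lemma 4 to each pair $J_\nu,J_{\nu+1}$. No iteration occurs in more than two pairs, and $\Phi_j$ is decreasing, so

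$$(1000Kb)^Ne^{-t}\le\prod_{\nu=1}^Nw(J_\nu)\Delta(J_{\nu+1})\le(320Kb)^N\exp\{2(\Phi_1-\Phi_{k+2})\}.$$

As $1000/320>e$, we obtain $N\le2(\Phi_1-\Phi_{k+2})+t\le2Q(b)-2$.

For the second assertion take $N=\lfloor k/m\rfloor$ blocks of length $m=\lceil(2000Kb/c)^{1/2}\rceil$. The inequality of the arithmetic and geometric means gives $w(J)\Delta(J)\ge m^2(\prod_{j\in J}w_j\Delta_j)^{1/m}$ for each block. Thus Lemma 1 implies (21), and $k+1\le m(N+1)\le2mQ(b)$. This completes the proof.

LEMMA 6. *If $1\le a\le b$, then there are positive semidefinite matrices $U$ and $T$ such that*

$$\Gamma_{k+2}\succeq\Gamma_1-U-T,\qquad\operatorname{rank}U+\operatorname{Tr}T/a\le C\sqrt{b/a}\;Q(b).\tag{23}$$

*Proof of Lemma 6.* We divide $\{1,\dots,k\}$ into successive blocks, ending a block $J$ as soon as $w(J)\Delta(J)\ge a$, or when $k$ is reached. Let there be $r$ blocks.

To bound $r$, we join the first $r-1$ blocks in groups of $m=\lceil(1000Kb/a)^{1/2}\rceil$, discarding any incomplete group. By the Schwarz inequality the product $w\Delta$ of each group is at least $m^2a\ge1000Kb$. Therefore Lemma 5 gives

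$$r\le m\{\lfloor(r-1)/m\rfloor+1\}\le2mQ(b)\le C\sqrt{b/a}\;Q(b).\tag{24}$$

Now let $J$ be one of the $r$ blocks. Let $l$ be its last element, let $\ell$ be its length, and let $w=w(J)$. Because the block did not end before $l$,

$$\sum_{i\in J}w_i(f_i-f_l)\le a.\tag{25}$$

With $\bar g=w^{-1}\sum_{j\in J}w_jg_j$ we have the identity

$$\sum_{j\in J}w_jg_jg_j^T=w\,\bar g\bar g^T+T_J,\qquad T_J=\frac1w\sum_{i,j\in J,\ i<j}w_iw_j(g_j-g_i)(g_j-g_i)^T.$$

For $i<j$ in $J$, inequalities (7) and (8) give

$$\|g_j-g_i\|^2\le\|x_j-x_i\|^2\le2K\{f_i-f_l+g_j^T(x_j-x_i)\}.\tag{26}$$

To treat the last term we sum (13) over $i\le j<l$ with $y=x_i$, and use $w_lg_lg_l^T\preceq\Gamma_l$. With the first part of Lemma 1, this gives

$$\sum_{j=i+1}^lw_j\{g_j^T(x_j-x_i)\}^2\le\sum_{j=i+1}^l\|x_j-x_i\|^2\le C\ell^2(f_i-f_l).$$

Hence $\sum_{j=i+1}^lw_j|g_j^T(x_j-x_i)|\le C\ell\{w(f_i-f_l)\}^{1/2}$. From (25), (26) and the Schwarz inequality we deduce

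$$\operatorname{Tr}T_J\le2K\sum_{i\in J}w_i(f_i-f_l)+C\ell\,w^{-1/2}\sum_{i\in J}w_i(f_i-f_l)^{1/2}\le2Ka+C\ell\sqrt a.$$

Let $T$ be the sum of the matrices $T_J$. Let $U$ be the sum of the $r$ matrices $w\bar g\bar g^T$ and the matrix that is subtracted in (12). The first part of (23) follows from (10). Also $\operatorname{rank}U\le r+1$ and $\operatorname{Tr}T/a\le2Kr+Ck/\sqrt a$, so the second part follows from (22) and (24). The lemma is established.

LEMMA 7. *If $1\le a\le b$, then*

$$Q(a)\le C\sqrt{b/a}\;Q(b),\tag{27}$$

$$Q(a)\le C\Big\{\log(eb/a)\,Q(b)+\sum_{a<1/\lambda_i<b}\log\frac1{a\lambda_i}\Big\}.\tag{28}$$

*Further, if $\omega\ge0$ is an upper bound on $\Psi_{a'}(\Gamma_1)-\Psi_{a'}(\Gamma_{k+2})$ for all $a'\ge a$, then*

$$Q(a)\le C(\omega+t+1).\tag{29}$$

*Proof of Lemma 7.* The function $h(\mu)=\log\max(1,\mu/a)-\log\max(1,\mu/b)$ is non-decreasing on the real line. Its values are in $[0,\log(b/a)]$, and its Lipschitz constant is at most $1/a$. Suppose that $\Gamma_{k+2}\succeq\Gamma_1-U-T$ with $U,T\succeq0$. The monotonicity and interlacing of eigenvalues give

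$$\operatorname{Tr}h(\Gamma_{k+2})\ge\operatorname{Tr}h(\Gamma_1-T)-\log(b/a)\operatorname{rank}U.$$

Therefore definition (20) implies

$$Q(a)-Q(b)\le\log(b/a)\operatorname{rank}U+\{\operatorname{Tr}h(\Gamma_1)-\operatorname{Tr}h(\Gamma_1-T)\}+2(k+1)/a.\tag{30}$$

The ordered eigenvalues of $\Gamma_1-T$ have the form $1/\lambda_i-\tau_i$, where $\tau_i\ge0$ and $\sum\tau_i=\operatorname{Tr}T$.

To prove (27), let $a_\nu=\min(2^\nu a,b)$. We apply (30) to the pair $a_\nu,a_{\nu+1}$, with the matrices that Lemma 6 supplies for the pair $a_\nu,b$. Using (22) and $a_\nu\ge1$, we obtain

$$Q(a_\nu)-Q(a_{\nu+1})\le\operatorname{rank}U+\operatorname{Tr}T/a_\nu+2(k+1)/a_\nu\le C\sqrt{b/a_\nu}\;Q(b).$$

Summation over the values of $\nu\ge0$ with $a_\nu<b$ gives (27).

To prove (28), we use in (30) the matrices that Lemma 6 supplies for the pair $b,b$, so that $\operatorname{rank}U+\operatorname{Tr}T/b\le CQ(b)$. An eigenvalue $1/\lambda_i<b$ contributes at most $h(1/\lambda_i)$ to the term in braces. An eigenvalue $1/\lambda_i\ge b$ contributes at most

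$$h(b)-h(b-\tau_i)\le2(\tau_i/b)\log(eb/a),$$

as is seen by treating the cases $\tau_i\le b/2$ and $\tau_i>b/2$ separately. This gives (28), apart from an additional term $2(k+1)/a$ on the right. Definition (20) gives (29) with the same additional term.

It remains to remove this term. Let $a^*=16C^2$, where $C$ is the constant of (22). If $a\ge a^*$, then (22) gives $2(k+1)/a\le Q(a)/2$, and the term is absorbed by the left-hand side. If $a<a^*$, then (27) allows us to replace $a$ by $a^*$ at the cost of a factor $C$, and this change does not increase the right-hand side of (28) or (29). The one exception is (28) with $b<a^*$, which follows directly from (27). The proof is complete.

## 3. The Rate of Convergence Theorems

Inequality (27) carries $Q$ across a cluster of eigenvalues, however many it contains. Inequality (28) carries $Q$ across a gap at only a logarithmic cost. Our first theorem combines them.

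THEOREM 1. *Let $F$ be convex with continuous second derivatives, and let conditions (3) and (5) hold for the algorithm that uses formula (2). Choose any $s\ge0$ and any numbers*

$$1=\alpha_0\ge\beta_1\ge\alpha_1\ge\beta_2\ge\dots\ge\beta_s\ge\alpha_s>\beta_{s+1}=0.$$

*For $i=0,\dots,s$ define*

$$P_i=\prod_{l=1}^i\Big(\frac{\beta_l}{\alpha_l}\Big)^{1/2}\log\frac{e\alpha_{l-1}}{\beta_l},\qquad D_i=\sum_{j:\ \beta_{i+1}<\lambda_j<\alpha_i}\log\frac{\alpha_i}{\lambda_j},\tag{31}$$

*where $P_0=1$. If $F(x_{k+1})-F(\xi)\ge\varepsilon\{F(x_1)-F(\xi)\}>0$, where $0<\varepsilon\le1$, then*

$$k\le C^{s+1}\Big\{P_s\log(e/\varepsilon)+\sum_{i=0}^sP_iD_i\Big\},\tag{32}$$

*where $C$ depends only on $K$ and $c$.*

*Proof of Theorem 1.* We may suppose that $k\ge1$. We take $\bar x=\xi$, so that $t+1\le\log(e/\varepsilon)$. Inequality (22) gives $k+1\le CQ(1/\alpha_0)$. For $i=1,\dots,s$, inequalities (28) and (27) give in turn

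$$Q(1/\alpha_{i-1})\le C\Big\{\log\frac{e\alpha_{i-1}}{\beta_i}\,Q(1/\beta_i)+D_{i-1}\Big\}\le C\Big\{\frac{P_i}{P_{i-1}}\,Q(1/\alpha_i)+D_{i-1}\Big\}.$$

It follows that

$$k+1\le C^{s+1}\Big\{P_s\,Q(1/\alpha_s)+\sum_{i=0}^{s-1}P_iD_i\Big\}.\tag{33}$$

Finally we apply (29) with $a=1/\alpha_s$ and $\omega=\Psi_a(\Gamma_1)=D_s$. This gives (32), and the theorem is proved.

The intervals $[\alpha_i,\beta_i]$ are the clusters, and the sums $D_i$ account for the eigenvalues outside them. The algorithm does not know the intervals, so the best choice always applies. For example, if all the eigenvalues are in $[\frac12,1]\cup[1/\kappa,2/\kappa]$, where $\kappa\ge4$, then

$$k\le C\log\kappa\,\log(e/\varepsilon).\tag{34}$$

For any spectrum and any $0\le r<n$, the choice $s=1$, $\beta_1=\lambda_{r+1}$, $\alpha_1=\lambda_n$ gives

$$k\le C\log(e/\lambda_{r+1})\,\big\{r+(\lambda_{r+1}/\lambda_n)^{1/2}\log(e/\varepsilon)\big\}.\tag{35}$$

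Thus $r$ large eigenvalues can be deleted from the condition number. The case $r=0$ shows that scaling $H_1$ down by too much costs only a logarithmic factor.

The factor $C^{s+1}$ in (32) is serious when there are many clusters, but it can be absorbed by widening the eigenvalues. For this purpose we need a lower bound on polynomials. An estimate of this form, also obtained from the Green function, underlies the lower bound of Kelner *et al.* (2021). We include a proof for completeness.

LEMMA 8. *Let $E=\bigcup_{i=1}^s[u_i,v_i]$, where $v_1>u_1>v_2>\dots>v_s>u_s>0$ and $v_i\ge4u_i$. There is an absolute constant $A$ such that every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\max_E|p|\ge e^{-k\eta}$, where*

$$\eta=A^s\prod_{i=1}^s\Big(\frac{u_i}{v_i}\Big)^{1/2}\prod_{i=2}^s\Big(\log\frac{eu_{i-1}}{v_i}\Big)^{-1}.\tag{36}$$

*Proof of Lemma 8.* We use two classical facts. The first is the Bernstein–Walsh inequality $|p(0)|\le e^{k\mathcal G}\max_E|p|$, where $\mathcal G$ is the value at zero of the Green function of the complement of $E$ with pole at infinity (Ransford, 1995). The second is the formula (Widom, 1969)

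$$\mathcal G=\int_0^{u_s}\frac{|q(y)|}{|\chi(y)|^{1/2}}\,dy,\qquad\chi(y)=\prod_{i=1}^s(y-u_i)(y-v_i),\qquad q(y)=\prod_{i=2}^s(y-\zeta_i).$$

Here the points $\zeta_i\in(v_i,u_{i-1})$ are such that the integral of $q/|\chi|^{1/2}$ over each gap $(v_i,u_{i-1})$ is zero. We have to show that $\mathcal G\le\eta$. We write

$$\frac{|q(y)|}{|\chi(y)|^{1/2}}=\frac{\prod_{l=2}^s\rho_l(y)}{|(y-u_s)(y-v_1)|^{1/2}},\qquad\rho_l(y)=\frac{|y-\zeta_l|}{|(y-v_l)(y-u_{l-1})|^{1/2}}.$$

For $0<y<u_s$ we have $y\le v_l/4$ for every $l$, and therefore

$$\mathcal G\le2\Big(\frac43\Big)^s\Big(\frac{u_s}{v_1}\Big)^{1/2}\prod_{l=2}^s\frac{\zeta_l}{(v_lu_{l-1})^{1/2}}=2\Big(\frac43\Big)^s\prod_{i=1}^s\Big(\frac{u_i}{v_i}\Big)^{1/2}\prod_{i=2}^s\frac{\zeta_i}{u_{i-1}}.\tag{37}$$

Now let $y$ be in the gap $(v,u)=(v_i,u_{i-1})$. If $l>i$, then $u_{l-1}\le4^{-(l-i)}y$, so $\rho_l(y)$ lies between $1-4^{-(l-i)}$ and its reciprocal. If $l<i$, then $y\le4^{-(i-l)}v_l$, so $\rho_l(y)/\rho_l(0)$ lies between $1-4^{-(i-l)}$ and its reciprocal. Also $\frac34y\le y-u_s\le y$ and $\frac34v_1\le v_1-y\le v_1$.

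The product $\prod_{m\ge1}(1-4^{-m})$ is positive. Hence the condition on this gap says that $\zeta_i$ is the mean value of $y$ for a weight that is within absolute constant factors of $\{y(y-v)(u-y)\}^{-1/2}$. We have

$$\int_v^u\frac{y\,dy}{\{y(y-v)(u-y)\}^{1/2}}\le\pi\sqrt u,\qquad\int_v^u\frac{dy}{\{y(y-v)(u-y)\}^{1/2}}\ge\frac{\log(u/v)}{\sqrt u}.$$

Thus $(\zeta_i/u)\log(u/v)$ is bounded by an absolute constant. Since $\zeta_i<u$, so is $(\zeta_i/u)\log(eu/v)$. Substitution in (37) proves the lemma.

THEOREM 2. *Let $F$ be convex with continuous second derivatives, and let condition (5) hold. Let the algorithm use either formula (2) with condition (3), or formula (1) with exact line searches, in which case $c=1/(2K)$. There is a number $\theta$, bounded by an absolute constant times a fixed power of $K/c$, such that*

$$F(x_{k+1})-F(\xi)\le3\,\max_{\lambda\in E_\theta}p(\lambda)^2\;\{F(x_1)-F(\xi)\}\tag{38}$$

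*for every $k\ge0$ and every polynomial $p$ of degree at most $k$ with $p(0)=1$, where $E_\theta$ is the set (6).*

*Proof of Theorem 2.* By Dixon's theorem it is enough to treat formula (2). Let $C$ and $A$ be the constants of (32) and (36). We choose $\theta\ge4$ so that

$$AC^2\log(e\theta)/\sqrt\theta\le\tfrac12,\tag{39}$$

which is possible with $\theta$ of the stated size.

The connected components of $E_\theta$, in decreasing order, have the form $[\alpha_i/\theta,\beta_i]$, $i=1,\dots,s$. Here $s\ge1$, $\beta_1=1$, and every eigenvalue is in one of the intervals $[\alpha_i,\beta_i]$. We may suppose that $f_{k+1}>0$, and we apply Theorem 1 to these intervals with $\varepsilon=f_{k+1}/f_1$. All the sums $D_i$ vanish, so

$$f_{k+1}\le\exp(1-k/N)\,f_1,\qquad N=C^{2s}P_s.\tag{40}$$

Next we apply Lemma 8 with $u_i=\alpha_i/\theta$ and $v_i=\beta_i$. For $i\ge2$ we have $u_{i-1}>v_i$, and hence

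$$\log(e\alpha_{i-1}/\beta_i)=1+\log\theta+\log(u_{i-1}/v_i)\le\log(e\theta)\,\log(eu_{i-1}/v_i).$$

Therefore (31) and (36) give $\eta P_s\le\{A\log(e\theta)/\sqrt\theta\}^s$, and (39) gives $\eta N\le\frac12$. It follows that

$$\exp(-k/N)\le\exp(-2k\eta)\le\max_{E_\theta}p^2.$$

Inequality (38) is now a consequence of (40), and the theorem is proved.

Theorems 1 and 2 deteriorate as $\lambda_n$ tends to zero. The last theorem shows that very small eigenvalues can be ignored, if the error is compared with the initial distance from the solution.

THEOREM 3. *Let the conditions on $F$ and on the algorithm be those of Theorem 1, and let $R=(x_1-\xi)^TH_1^{-1}(x_1-\xi)>0$. Suppose that $F(x_{k+1})-F(\xi)\ge\varepsilon R$, where $0<\varepsilon\le1$. Then, for every choice of intervals with $\alpha_s\le\varepsilon$, inequality (32) holds with the term $P_sD_s$ omitted, for a suitable $C$ that depends only on $K$ and $c$. In particular, if $\lambda_i\le i^{-\sigma}$ for some $\sigma>0$ and all $i\ge1$, then*

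$$k\le C\,\varepsilon^{-1/(2+\sigma)}\log^2(e/\varepsilon).\tag{41}$$

*Proof of Theorem 3.* We may suppose that $k\ge2$. In this proof $w_j$ always has its genuine value (9). Inequalities (7) and (8) give $f_j\le g_j^T(x_j-\xi)$ and $\|g_j\|^2\le\|x_j-\xi\|^2\le2Kf_j$, and also $f_1\le\|x_1-\xi\|^2\le R$.

For $l\le k$, summation of (13) with $y=\xi$ gives

$$\sum_{j=1}^lw_jf_j^2\le S_l,\qquad S_l=R+2K\sum_{j=1}^lf_{j+1}.$$

Moreover $\sum_{j\le l}\Delta_j/f_j^2\le1/f_{l+1}$. Lemma 1 and the inequality of the means therefore give $f_{l+1}\le2S_l/(cl^2)$. With $l_0=\lceil8K/c\rceil$ it follows that

$$S_k\le(1+2Kl_0)R+(4K/c)\,S_k\sum_{l>l_0}l^{-2}\le(1+2Kl_0)R+\tfrac12S_k.$$

Thus $S_k\le CR$. (This step gives a bound of order $\varepsilon^{-1/2}$, of the kind reported by Tyurin *et al.* (2026), and we claim no novelty for it.) Because $f_j\ge\varepsilon R$ for $j\le k$, we deduce

$$w_j\le\frac C{\varepsilon^2R},\qquad\sum_{j=1}^kw_j\|g_j\|^2\le\frac C\varepsilon.\tag{42}$$

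Let $m=\lfloor k/2\rfloor$. Lemma 1 and (42) give $\prod_{j\le2m}(\Delta_j/R)\ge(\varepsilon^2/C)^{2m}$, and no factor exceeds one. Hence there is an integer $k'$, with $m\le k'<2m$, such that $\Delta_{k'+1}\ge\varepsilon^4R/C^2$.

We apply Section 2 with $k'$ in place of $k$, taking for $\bar x$ the genuine iterate $x_{k'+2}$. Then $t+1\le C\log(e/\varepsilon)$. The closing step subtracts $w_{k'+1}g_{k'+1}g_{k'+1}^T$, so the final matrix is at least $\Gamma_1-\sum_{j\le k}w_jg_jg_j^T$. By (15) and (42), inequality (29) can be used with $a=1/\alpha_s\ge1/\varepsilon$ and $\omega=C$. This gives $Q(1/\alpha_s)\le C\log(e/\varepsilon)$. Since $k\le2(k'+1)$, the first assertion follows from (33).

For the second assertion we take $s=1$, $\alpha_1=\varepsilon$ and $\beta_1=\varepsilon^{\sigma/(2+\sigma)}$. Fewer than $\varepsilon^{-1/(2+\sigma)}$ eigenvalues exceed $\beta_1$, so both $D_0$ and $P_1$ are at most $\varepsilon^{-1/(2+\sigma)}\log(e/\varepsilon)$. This gives (41), and completes the proof.

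## 4. Discussion

Some widening of the eigenvalues is necessary in Theorem 2. Suppose that $K>1$, that $\lambda_1=1$, and that every eigenvalue of $H_1G$ has multiplicity greater than $k$. The least value of $\max_{E_K}p^2$, over polynomials of degree at most $k$ with $p(0)=1$, is unchanged when $E_K$ is replaced by a suitable subset of $k+1$ points. Condition (5) admits a quadratic function whose preconditioned second derivative matrix has these points among its eigenvalues. For a suitable starting point the conjugate gradient method attains that least value (Greenbaum, 1979). Therefore, for exact line searches, the worst relative error over all functions and starting points that satisfy (5) obeys

$$\min_p\max_{E_K}p^2\ \le\ \sup\frac{F(x_{k+1})-F(\xi)}{F(x_1)-F(\xi)}\ \le\ 3\min_p\max_{E_\theta}p^2.\tag{43}$$

In this sense the hardest non-quadratic functions are no harder than the hardest quadratics whose eigenvalues have been moved by a bounded factor.

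The theorems also identify problems on which the variable metric algorithm has a better guarantee than the standard accelerated gradient methods. The usual bounds for those methods are of order $\sqrt\kappa\log(1/\varepsilon)$ and $\varepsilon^{-1/2}$. For fixed $K$ and $c$, inequality (34) improves the dependence on $\kappa$ exponentially, and inequality (41) improves the exponent of $\varepsilon$. These are counts of iterations, which do not include the work of the line searches or of updating the matrices.

Four limitations should be stated. First, our value of $\theta$ is large, and we have not shown that it can be taken close to one when $K$ is close to one and the line searches are exact. Secondly, although every function treated by Powell (1971) has a finite value of $K$, that value may be as large as the condition number, and then our theorems do not improve the known bounds. Thirdly, the initial matrix may be much too small, but we require $H_1\preceq G^{-1}$. Fourthly, the results do not cover formula (1) with inexact line searches, or methods that discard old corrections.

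On the other hand, no Lipschitz condition on the second derivatives is needed. They enter the proofs only through inequalities (7) and (8), so the theorems hold also for continuously differentiable convex functions that satisfy these two inequalities in the variables for which $G=I$.
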